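\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Sharp deviation bounds for the projected stochastic subgradient method under a finite variance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a new step-size rule for the projected stochastic subgradient method on a $\mu$-strongly convex non-smooth function. If the subgradient estimates have conditional second moment at most $B^2$, then in any dimension the error after $T$ steps is at most
$\frac{B^2}{\mu T}\big(\log\frac1\delta+2\log\log\frac e\delta+11\big)$
with probability at least $1-\delta$. No algorithm can improve the leading constant $1$, even for one-dimensional quadratics with Gaussian noise. An averaged variant comes arbitrarily close to this constant without knowing $T$ or $\delta$.
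\end{abstract}

\section{Introduction}

Let $K$ be a closed convex subset of a Euclidean space, and let $f$ be lower semicontinuous and $\mu$-strongly convex on $K$, with minimizer $w^\ast$. Given a filtration $(\F_t)_{t\geqslant0}$ and an $\F_0$-measurable point $w_0\in K$, we study the recursion
\begin{equation}\label{eq:update}
w_t=\Pi_K(w_{t-1}-\gamma_tg_t),
\end{equation}
in which
\begin{itemize}
\item[(a)] $\Pi_K$ denotes Euclidean projection onto $K$,
\item[(b)] $g_t$ is $\F_t$-measurable, and its conditional mean $f'(w_{t-1})=\E(g_t|\F_{t-1})$ belongs to $\partial f(w_{t-1})$ almost surely,
\item[(c)] $\E(\|g_t\|^2|\F_{t-1})\leqslant B^2$ almost surely.
\end{itemize}
No higher moment is assumed. We write
$$
\Delta(w)=\frac{\mu}{B^2}\big[f(w)-f(w^\ast)\big],\qquad L=\log\frac1\delta\quad\mbox{for }\delta\in(0,1).
$$

Lacoste-Julien, Schmidt and Bach~\cite{lsb} proved that a weighted average of the iterates satisfies $\E\Delta\leqslant2/(T+1)$. We strengthen this to a bound on an exponential moment of $T\Delta$, with the best possible exponent. As a consequence, the smallest error in $f$ that can be guaranteed with probability $1-\delta$ is
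\begin{equation}\label{eq:minimax}
(1+o(1))\,\frac{B^2\log(1/\delta)}{\mu T}\qquad\mbox{as }L\to\infty,\ L/T\to0.
\end{equation}
The upper bound is Theorem~\ref{th:main} and the lower bound is Theorem~\ref{th:lower}. Theorem~\ref{th:mean} combines exponential tails with a smaller constant in expectation than that of~\cite{lsb}, and Theorem~\ref{th:any} treats an unknown horizon.

In~\cite{lsb}, condition (c) is imposed without conditioning, and the steps do not depend on $B$. Our steps use $B$. The conditioning is necessary for any result of this kind, as shown in Section~\ref{sec:lower}.

\section{Motivating example}

As in~\cite{lsb}, take the regularized risk $f(w)=\E\ell(Y,w^\top X)+\frac\mu2\|w\|^2$, with a loss that is convex and $L_\ell$-Lipschitz in its second argument. The hinge loss gives the support vector machine. Independent observations $(X_t,Y_t)$ provide $g_t=\ell'(Y_t,w_{t-1}^\top X_t)X_t+\mu w_{t-1}$.

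Suppose that $M=L_\ell\sqrt{\E\|X\|^2}$ is finite. The unregularized risk is then $M$-Lipschitz, so the minimizer of $f$ lies in the centered ball of radius $M/\mu$. Taking this ball as $K$, Minkowski's inequality gives (c) with $B=2M$. This is the value of $B$ used in~\cite{lsb} for the unconstrained problem. The assumption on the data that gave a bound in expectation there therefore gives exponential tails here, even if $\|X\|$ has no moment of order above two.

\section{Convergence analysis}

Algorithms and theorems are stated for general $\mu$ and $B$. In all proofs we take $\mu=B=1$, which amounts to replacing $(w,f,g)$ by $(\mu w/B,\mu f/B^2,g/B)$. We will use four inequalities. First, non-expansiveness of the projection gives
\begin{equation}\label{eq:proj}
\|w_t-v\|\leqslant\|w_{t-1}-v-\gamma_tg_t\|\qquad\mbox{for all }v\in K.
\end{equation}
Second, let $u\in K$, $d=w_{t-1}-u$ and $\alpha\in[0,1]$. Two applications of strong convexity give
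\begin{align}
f(u+\alpha d)-f(u)&\leqslant\alpha\big[f(w_{t-1})-f(u)\big]-\frac{\alpha(1-\alpha)}2\|d\|^2\nonumber\\
&\leqslant\alpha\, d^\top f'(w_{t-1})-\frac{1-(1-\alpha)^2}2\|d\|^2.\label{eq:move}
\end{align}
Third, (c) implies $\|f'(w_{t-1})\|\leqslant1$, so the case $u=w^\ast$, $\alpha=1$ shows that
\begin{equation}\label{eq:trivial}
\Delta(w_{t-1})\leqslant1/2\qquad\mbox{almost surely.}
\end{equation}
Finally, for $x\in\mathbb R$, $y,b\geqslant0$, $\kappa\geqslant1$ and $\omega=1/(1+y)$, we prove in Appendix~\ref{app} that
\begin{equation}\label{eq:scalar}
\omega^{-1/\kappa}\exp\Big(\omega\big(x-\tfrac{x^2}6\big)+(1-\omega)b\Big)
\leqslant1+x+\Big(\frac\kappa2-\frac16\Big)x^2+y\Big(\frac1\kappa+e^b-1\Big).
\end{equation}
Here $\omega$ will be a factor that shrinks large subgradients. The term linear in $x$ on the right does not contain $\omega$, which is why no bias term will appear.

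\subsection{Classical analysis}

The method of~\cite{lsb} uses $\gamma_t=2/(\mu(t+1))$ and averages $w_0,\dots,w_T$ with weights proportional to $t+1$. Markov's inequality bounds its error by $O(1/(\delta T))$ with probability $1-\delta$. Under (a)--(c), its tails can indeed be polynomial.

To see this, let $f(w)=w^2/2$ on $K=[-\frac12,\frac12]$ and $w_0=0$. Let the gradients be exact except at time $t_0=\lceil T/2\rceil$, when each of the errors $\pm T$ occurs with probability $1/(4T^2)$. If an error occurs, then $|w_{t_0}|=1/2$ and $w_t=\frac{t_0(t_0+1)}{t(t+1)}w_{t_0}$ for $t_0\leqslant t\leqslant T$. These iterates have the same sign, have modulus at least $1/8$, and carry at least $2/3$ of the weight. Hence the average has error at least $1/288$ with probability $1/(2T^2)$. At this confidence level, Theorem~\ref{th:main} gives $(2+o(1))(\log T)/T$.

\subsection{New analysis}\label{sec:new}

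Fix a horizon $T$ and weights $p_1,\dots,p_T\in(0,1]$. Put
$$
P_t=\sum_{s\leqslant t}p_s,\qquad S=P_T,\qquad S_t=S-P_t.
$$
Choose $\kappa\geqslant1$, let $c=(4\kappa-1)/3$, and choose $0<\lambda<S/c$. The main case is $\kappa=c=1$. Define
$$
D_t=\frac{S^2-S_t^2}\lambda-cP_t=P_t\Big(\frac{S+S_t}\lambda-c\Big),
$$
so that $D_0=0$ and $D_t>0$ for $t\geqslant1$. The method is~\eqref{eq:update} with one extra scalar $H_t$, started at $H_0=0$:
\begin{equation}\label{eq:rule}
\begin{gathered}
R_t=H_{t-1}+\kappa p_t,\qquad
\omega_t=\Big(1+\frac{p_t^2\|g_t\|^2}{B^2R_t}\Big)^{-1},\qquad
H_t=\omega_tR_t,\\
C_t=D_t+\frac{H_t}3,\qquad
\gamma_t=\frac{\omega_tp_tS_t}{\mu\lambda C_t}.
\end{gathered}
\end{equation}
We call $H_t$ the \emph{reserve}. It is refilled at each step and pays for the observed squared norm, and subgradients are shrunk more when it is low. With $B=1$, we have for $t\geqslant1$
\begin{equation}\label{eq:reserve}
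0<H_t\leqslant R_t\leqslant\kappa P_t,\qquad R_t-H_t=(1-\omega_t)R_t=\omega_tp_t^2\|g_t\|^2.
\end{equation}

\paragraph{A potential.} We compare the iterates with points $u_t\in K$ that travel from the minimizer to the output, an idea of Zamani and Glineur~\cite{zg}:
$$
u_0=w^\ast,\qquad u_t=u_{t-1}+\frac{p_t}{S_{t-1}}(w_{t-1}-u_{t-1}).
$$
Since $S_{T-1}=p_T$ and $\gamma_T=0$, we have $u_T=w_{T-1}=w_T$. Let $z_t=\lambda(w_t-u_t)/S_t$ for $t<T$, let $z_T=0$, and set
$$
\Psi_t=\lambda\Delta(u_t)+\frac{C_t}2\|z_t\|^2,\qquad\mbox{with }C_0=0.
$$
Then $\Psi_0=0$ and $\Psi_T=\lambda\Delta(w_T)$.

Fix $t$, and abbreviate $z=z_{t-1}$, $x=-p_tz^\top g_t$ and $b=H_t/(2C_t)$. Inequality~\eqref{eq:move} with $\alpha=p_t/S_{t-1}$ reads
$$
\lambda\big[f(u_t)-f(u_{t-1})\big]\leqslant p_tz^\top f'(w_{t-1})-\frac{S_{t-1}^2-S_t^2}{2\lambda}\|z\|^2.
$$
As $w_{t-1}-u_t=S_tz/\lambda$, inequality~\eqref{eq:proj} gives $\|z_t\|\leqslant\|z-\omega_tp_tg_t/C_t\|$ for $t<T$, and this is trivially true for $t=T$. By~\eqref{eq:reserve}, $\omega_t^2p_t^2\|g_t\|^2=(1-\omega_t)H_t$, so
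$$
\frac{C_t}2\|z_t\|^2\leqslant\frac{C_t}2\|z\|^2+\omega_tx+(1-\omega_t)b.
$$
Again by~\eqref{eq:reserve},
$$
C_t-C_{t-1}=\frac{S_{t-1}^2-S_t^2}\lambda-\Big(\kappa-\frac13\Big)p_t-\frac13\omega_tp_t^2\|g_t\|^2.
$$
We combine the last three displays, using $p_t\geqslant p_t^2$ and $p_t^2\|g_t\|^2\|z\|^2\geqslant x^2$, to get
\begin{equation}\label{eq:step}
\Psi_t-\Psi_{t-1}\leqslant-\beta+\omega_t\Big(x-\frac{x^2}6\Big)+(1-\omega_t)b,
\end{equation}
where $\beta=-p_tz^\top f'(w_{t-1})+(\frac\kappa2-\frac16)p_t^2\|z\|^2$ is $\F_{t-1}$-measurable.

\paragraph{Conditional expectation.} With $s=H_t/(2D_t)$, we have $b=\frac s{1+2s/3}\leqslant\frac s{1+s/2}\leqslant\log(1+s)$. Thus $e^b-1\leqslant R_t/(2D_t)$. Applying~\eqref{eq:scalar} to~\eqref{eq:step} with $y=p_t^2\|g_t\|^2/R_t$ yields
$$
\omega_t^{-1/\kappa}e^{\Psi_t-\Psi_{t-1}}\leqslant e^{-\beta}\Big[1+x+\Big(\frac\kappa2-\frac16\Big)x^2+p_t^2\|g_t\|^2\Big(\frac1{\kappa R_t}+\frac1{2D_t}\Big)\Big].
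$$
By (b) and (c), the conditional mean of $x+(\frac\kappa2-\frac16)x^2$ is at most $\beta$. Since $R_t$ is $\F_{t-1}$-measurable and $1+a\leqslant e^a$, we obtain
\begin{equation}\label{eq:cond}
\E\big(\omega_t^{-1/\kappa}e^{\Psi_t-\Psi_{t-1}}\big|\F_{t-1}\big)\leqslant\exp\Big(\frac{p_t^2}{\kappa R_t}+\frac{p_t^2}{2D_t}\Big).
\end{equation}

\paragraph{Telescoping.} The term $1/R_t$ is large when the reserve is low. The factors $\omega_s^{-1/\kappa}$ gained at earlier steps compensate for this. Let $N_0=1$ and $N_t=\kappa P_t/H_t\geqslant1$. We claim that
\begin{equation}\label{eq:norm}
\frac{\kappa P_t}{R_t}\,e^{p_t^2/R_t}\leqslant N_{t-1}\,e^{p_t^2/(\kappa P_t)}.
\end{equation}
For $t=1$ this is an equality. For $t\geqslant2$, the function $\psi(r)=(1-\kappa p_t/r)e^{p_t^2/r}$ increases on $r>\kappa p_t$, because
$$
(\log\psi)'(r)=\frac{\kappa p_t}{r(r-\kappa p_t)}-\frac{p_t^2}{r^2}>0.
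$$
Multiplying $\psi(R_t)\leqslant\psi(\kappa P_t)$ by $\kappa P_t/H_{t-1}$ gives~\eqref{eq:norm}.

Now $N_t=\omega_t^{-1}\kappa P_t/R_t$, so~\eqref{eq:cond} and~\eqref{eq:norm} imply
$$
\E\big(N_t^{1/\kappa}e^{\Psi_t}\big|\F_{t-1}\big)\leqslant N_{t-1}^{1/\kappa}e^{\Psi_{t-1}}\exp\Big(\frac{p_t^2}{\kappa^2P_t}+\frac{p_t^2}{2D_t}\Big).
$$
The last factor is deterministic. Iterating and using $N_T\geqslant1$, we conclude that
\begin{equation}\label{eq:master}
\log\E\, e^{\lambda\Delta(w_T)}\leqslant\Gamma:=\sum_{t=1}^Tp_t^2\Big(\frac1{\kappa^2P_t}+\frac1{2D_t}\Big).
\end{equation}

\subsection{Choice of the weights}

Uniform weights allow $\lambda$ close to $T$, but make $\Gamma$ of order $\log T$. Linear weights, as in~\cite{lsb}, remove the logarithm but halve $S$. We therefore use linear weights on an initial segment only. For an integer $1\leqslant m\leqslant T/2$, take
\begin{equation}\label{eq:tuning}
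\kappa=1,\qquad p_t=\min\{t/m,1\},\qquad\lambda=S-m=T-\frac{3m-1}2.
\end{equation}
Then $D_t=P_t(S_t+m)/\lambda$. Since $P_t+(S_t+m)\geqslant\lambda$, we have $\frac1{D_t}\leqslant\frac1{P_t}+\frac1{S_t+m}$, and so
$$
\Gamma\leqslant\frac32\sum_{t=1}^T\frac{p_t^2}{P_t}+\frac12\sum_{t=1}^T\frac{p_t}{S_t+m}.
$$
In the first sum, a term with $t\leqslant m$ equals $\frac{2t}{m(t+1)}\leqslant\frac2{m+1}$, and a term with $t>m$ is at most $\log(P_t/P_{t-1})$. In the second sum, the last term is $1/m$. Each earlier term is at most $\log\frac{S_t+m}{S_{t+1}+m}$, because $p_t\leqslant p_{t+1}=S_t-S_{t+1}$. Using $P_m\geqslant m/2$ and $S\leqslant T$, we find
$$
\Gamma\leqslant\frac32\Big(\frac{2m}{m+1}+\log\frac{2T}m\Big)+\frac12\Big(\frac1m+\log\frac{3T}{2m}\Big)
\leqslant3+\frac12\log12+2\log\frac Tm.
$$
In particular, $e^\Gamma\leqslant70(T/m)^2$.

Given $\delta$, take $m=\lceil T/(8(1+L))\rceil$, which is admissible for $T\geqslant2$. Then $e^\Gamma\leqslant4480(1+L)^2$. Let $A=L+2\log(1+L)+11$, and note that $A\leqslant11(1+L)$. If $A\geqslant T/2$, then $\Delta(w_T)\leqslant A/T$ almost surely by~\eqref{eq:trivial}. Otherwise, from $\lambda\geqslant T-1-\frac{3T}{16(1+L)}$ and $\log4480<8.41$, we get
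$$
\frac{\lambda A}T\geqslant A-\frac12-\frac{33}{16}=L+2\log(1+L)+8.4375\geqslant L+\Gamma.
$$
Markov's inequality applied to~\eqref{eq:master} then gives $\PP(\Delta(w_T)>A/T)\leqslant\delta$. This proves our main result.

\begin{theorem}\label{th:main}
Assume (a)--(c) and $T\geqslant2$. With the steps~\eqref{eq:rule} and the parameters~\eqref{eq:tuning},
$$
\E\exp\Big[\Big(T-\frac{3m-1}2\Big)\Delta(w_T)\Big]\leqslant70\Big(\frac Tm\Big)^2.
$$
For any $\delta\in(0,1)$, the choice $m=\lceil T/(8\log(e/\delta))\rceil$ gives, with probability at least $1-\delta$,
$$
f(w_T)-f(w^\ast)\leqslant\frac{B^2}{\mu T}\Big(\log\frac1\delta+2\log\log\frac e\delta+11\Big).
$$
\end{theorem}

The same method can instead be tuned for the mean. For $0<\varepsilon\leqslant1/2$, take
\begin{equation}\label{eq:tuning2}
\kappa=\varepsilon^{-2},\qquad p_t=\int_{t-1}^t\sin\frac{\pi s}{2T}\,ds,\qquad\lambda=\frac{\varepsilon^3T}3.
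\end{equation}
Here $S=2T/\pi$ and $S_t=S\cos\frac{\pi t}{2T}$, so $p_t^2\leqslant\sin^2\frac{\pi t}{2T}=P_t(S+S_t)/S^2$. Also $c\lambda\leqslant4\varepsilon T/9\leqslant\varepsilon S$, so $\lambda D_t\geqslant(1-\varepsilon)P_t(S+S_t)$. Therefore
$$
\Gamma\leqslant\frac{2\varepsilon^4T}S+\frac{\lambda T}{2(1-\varepsilon)S^2}
=\frac\lambda T\Big(3\pi\varepsilon+\frac{\pi^2}{8(1-\varepsilon)}\Big)
\leqslant\frac\lambda T\Big(\frac{\pi^2}8+12\varepsilon\Big).
$$
The inequalities of Jensen and Markov turn~\eqref{eq:master} into the following statement.

\begin{theorem}\label{th:mean}
Assume (a)--(c). With the steps~\eqref{eq:rule} and the parameters~\eqref{eq:tuning2}, for all $\delta\in(0,1)$,
$$
T\,\E\Delta(w_T)\leqslant\frac{\pi^2}8+12\varepsilon
\qquad\mbox{and}\qquad
\PP\Big(T\Delta(w_T)>\frac{\pi^2}8+12\varepsilon+\frac3{\varepsilon^3}\log\frac1\delta\Big)\leqslant\delta.
$$
\end{theorem}

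\subsection{Unknown horizon}

We now remove $T$ from the steps, by capping the reserve and averaging a short suffix. Fix $0<\eta\leqslant1/8$, let $H_0=0$, and use
\begin{equation}\label{eq:rule2}
\begin{gathered}
R_t=\min\{H_{t-1}+1+2\eta^2,\ \eta^2t\},\qquad
\omega_t=\Big(1+\frac{\|g_t\|^2}{B^2R_t}\Big)^{-1},\\
H_t=\omega_tR_t,\qquad\gamma_t=\frac{\omega_t}{\mu t}.
\end{gathered}
\end{equation}
At any time $T$, the output is $\bar w_T=\frac1W\sum_{t=T-W+1}^Tw_{t-1}$, with $W=\lceil\eta T\rceil$.

For the analysis, fix $T$ and put $\lambda=(1-4\eta)T$. If $T\leqslant4\eta^{-2}$, then $\lambda\Delta(\bar w_T)\leqslant2\eta^{-2}$ by~\eqref{eq:trivial} and convexity. Assume from now on that $T>4\eta^{-2}$, and let $t_1=\lfloor\eta^2T/4\rfloor$ and $t_2=T-W$. Since $W\leqslant2\eta T$, we have
$$
\eta^2T/8\leqslant t_1<t_2,\qquad t_2/\lambda\geqslant1+2\eta.
$$
These two times define three phases, on which we set
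$$
q_t=\begin{cases}
4t,&0\leqslant t\leqslant t_1\quad\mbox{(phase 1)},\\
\eta^2T+t(t_2-t)/\lambda,&t_1<t\leqslant t_2\quad\mbox{(phase 2)},\\
\eta^2T+(t-t_2)(T/\lambda-\eta),&t_2<t\leqslant T\quad\mbox{(phase 3)}.
\end{cases}
$$
We always have $q_t\geqslant\eta^2t$. In phase 3 we also have $q_t\leqslant tW/\lambda$: both sides are affine in $t$, and the inequality holds at $t_2$ and at $T$ because $\eta^2T\leqslant\eta W$.

Let $Q_t=q_t-H_t/3$ and $\tilde Q_t=q_t-R_t/3$. The latter is $\F_{t-1}$-measurable, and
\begin{equation}\label{eq:Q}
\begin{gathered}
\tilde Q_t\geqslant\tfrac23\eta^2t\geqslant\tfrac23R_t,\qquad
Q_t=\tilde Q_t+\tfrac13\omega_t\|g_t\|^2,\\
\tilde Q_t-Q_{t-1}-\tfrac23\geqslant q_t-q_{t-1}-1-\eta^2.
\end{gathered}
\end{equation}

\paragraph{A potential.} Start from $u_0=w^\ast$. In phases 1 and 3, let $v_t=u_{t-1}$. In phase 2, let $v_t=u_{t-1}+\alpha_t(w_{t-1}-u_{t-1})$ with $\alpha_t=t/(t+\lambda\tilde Q_t)$. Then set $u_t=w_t$ if $f(w_t)<f(v_t)$, and $u_t=v_t$ otherwise. This ensures
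$$
f(u_t)\leqslant\min\{f(v_t),f(w_t)\},\qquad\|w_t-u_t\|\leqslant\|w_t-v_t\|.
$$
Define $V_0=0$ and $V_t=t^2\|w_t-u_t\|^2/(2Q_t)$. Define also $F_t=\Delta(u_t)$ for $t\leqslant t_2$, and
$$
F_t=\frac1W\sum_{s=t_2+1}^t\Delta(w_{s-1})+\frac{T-t}W\Delta(u_t)\qquad\mbox{for }t>t_2.
$$
Thus $F_t=0$ in phase 1, and $F_T\geqslant\Delta(\bar w_T)$.

\paragraph{Conditional expectation.} Fix $t$. Let $\theta=t(w_{t-1}-v_t)/\tilde Q_t$, which is $\F_{t-1}$-measurable, and let
$$
x=-\theta^\top g_t,\qquad y=\|g_t\|^2\Big(\frac1{R_t}+\frac1{3\tilde Q_t}\Big),\qquad
b=\frac{\omega_t}{2\tilde Q_t/R_t+2/3}\leqslant\frac12.
$$
By~\eqref{eq:Q}, the number $\omega=1/(1+y)$ equals $\omega_t\tilde Q_t/Q_t$, which is at most $\omega_t$. Moreover, $\tilde Q_t^2/Q_t=\tilde Q_t-\omega\|g_t\|^2/3$ and $\omega_t^2\|g_t\|^2/(2Q_t)=(1-\omega)b$. Hence~\eqref{eq:proj} gives
$$
V_t\leqslant\frac{\|\tilde Q_t\theta-\omega_tg_t\|^2}{2Q_t}\leqslant\frac{\tilde Q_t}2\|\theta\|^2+\omega\Big(x-\frac{x^2}6\Big)+(1-\omega)b.
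$$
We also have
$$
ye^b\leqslant y+2yb\leqslant\|g_t\|^2\Big(\frac1{R_t}+\frac4{3\tilde Q_t}\Big)\leqslant\|g_t\|^2\Big(\frac1{R_t}+\frac2{\eta^2t}\Big).
$$
Using~\eqref{eq:scalar} with $\kappa=1$, and then (b) and (c), we obtain
\begin{equation}\label{eq:cond2}
\log\E\big(\omega_t^{-1}e^{V_t}\big|\F_{t-1}\big)\leqslant\frac12\Big(\tilde Q_t+\frac23\Big)\|\theta\|^2-\theta^\top f'(w_{t-1})+\frac1{R_t}+\frac2{\eta^2t}.
\end{equation}

\paragraph{The three phases.} In each phase there are $\F_{t-1}$-measurable numbers $\sigma$ and $\rho$ such that
\begin{equation}\label{eq:F}
w_{t-1}-u_{t-1}=\sigma\theta,\qquad\lambda(F_t-F_{t-1})\leqslant\theta^\top f'(w_{t-1})-\frac\rho2\|\theta\|^2.
\end{equation}
\begin{itemize}
\item[--] In phase 1, take $\sigma=\tilde Q_t/t$ and $\rho=2\sigma$. Indeed $F_t=F_{t-1}=0$, and strong convexity gives $(w_{t-1}-w^\ast)^\top f'(w_{t-1})\geqslant\|w_{t-1}-w^\ast\|^2$.
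\item[--] In phase 2, take $\sigma=\tilde Q_t/t+1/\lambda$ and $\rho=2\tilde Q_t/t+1/\lambda$. This is~\eqref{eq:move} with $\alpha=\alpha_t=1/(\lambda\sigma)$.
\item[--] In phase 3, take $\sigma=\rho=\tilde Q_t/t$. Here $F_t-F_{t-1}\leqslant[f(w_{t-1})-f(u_{t-1})]/W$, the bracket is non-negative, and $\lambda/W\leqslant1/\sigma$. Now apply~\eqref{eq:move} with $\alpha=1$.
\end{itemize}
Let $\zeta_t=1-\frac1{2t}$ in phase 1, and $\zeta_t=1$ afterwards. We claim that
\begin{equation}\label{eq:absorb}
\frac12\Big(\tilde Q_t+\frac23-\rho\Big)\|\theta\|^2\leqslant\zeta_tV_{t-1}.
\end{equation}
The inequality $a^2/q\geqslant2a-q$ gives $\zeta_tV_{t-1}\geqslant\frac12[2(t-1)\sigma-Q_{t-1}/\zeta_t]\|\theta\|^2$, where both sides vanish if $t=1$. Substituting $\sigma$ and $\rho$, we see that it suffices for $\tilde Q_t-Q_{t-1}-\frac23$ to be at least
$$
\frac{Q_{t-1}}{2t-1},\qquad-\frac{2t-1}\lambda,\qquad\frac{\tilde Q_t}t
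$$
in phases 1, 2 and 3 respectively. By~\eqref{eq:Q}, it is at least
$$
3-\eta^2,\qquad\Big(\frac{t_2}\lambda-1-\eta^2\Big)-\frac{2t-1}\lambda,\qquad\Big(\frac{t_2}\lambda-1-\eta-\eta^2\Big)+\frac W\lambda,
$$
where at $t=t_1+1$ we used $q_{t_1}\leqslant\eta^2T$. Both parentheses are non-negative, $Q_{t-1}\leqslant4(t-1)$ in phase 1, and $\tilde Q_t/t\leqslant W/\lambda$ in phase 3. This proves~\eqref{eq:absorb}.

\paragraph{Telescoping.} Let $N_0=1$, $N_t=\eta^2t/H_t\geqslant1$ and $\tilde N_t=\eta^2t/R_t=\omega_tN_t$. The analogue of~\eqref{eq:norm} is
\begin{equation}\label{eq:norm2}
\log\tilde N_t+\frac1{R_t}\leqslant\Big(1-\frac1t\Big)\log N_{t-1}+\frac1{\eta^2t}.
\end{equation}
This is immediate if $R_t=\eta^2t$. Otherwise $t\geqslant2$ and $R_t=H_{t-1}+r$, with $r=1+2\eta^2\leqslant\eta^2t$. In that case
$$
\log\tilde N_t\leqslant\log N_{t-1}+\frac1{t-1}-\frac r{R_t}
\qquad\mbox{and}\qquad
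\log\tilde N_t\leqslant\frac{\eta^2t}{R_t}.
$$
Averaging these two bounds with weights $1-1/t$ and $1/t$ gives~\eqref{eq:norm2}, since $r-r/t\geqslant1+\eta^2$.

Set $Z_t=\lambda F_t+V_t+\log N_t$, so that $Z_0=0$. Inequalities \eqref{eq:cond2}--\eqref{eq:norm2} give
$$
\log\E(e^{Z_t}|\F_{t-1})\leqslant\zeta_tZ_{t-1}+\frac3{\eta^2t}.
$$
By Jensen's inequality, $\log\E e^{Z_t}\leqslant\zeta_t\log\E e^{Z_{t-1}}+3/(\eta^2t)$. By induction, $\log\E e^{Z_t}\leqslant6\eta^{-2}$ throughout phase 1. The other two phases add at most $3\eta^{-2}\log(T/t_1)\leqslant3\eta^{-2}\log(8/\eta^2)$. Since $Z_T\geqslant\lambda\Delta(\bar w_T)$ and $2\leqslant\log8\leqslant\log(1/\eta)$, we have proved the following.

\begin{theorem}\label{th:any}
Assume (a)--(c). With the steps~\eqref{eq:rule2}, for every $T\geqslant1$,
$$
\log\E\exp\big[(1-4\eta)T\Delta(\bar w_T)\big]\leqslant12\eta^{-2}\log(1/\eta).
$$
Thus, for every $T\geqslant1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
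$$
f(\bar w_T)-f(w^\ast)\leqslant\frac{B^2}{(1-4\eta)\mu T}\Big(\log\frac1\delta+\frac{12}{\eta^2}\log\frac1\eta\Big).
$$
\end{theorem}

\section{Lower bound}\label{sec:lower}

The matching lower bound follows from the standard two-point argument for a Gaussian mean (see, e.g.,~\cite{catoni}). For $0<a<1/2$, let
$$
K=[-a,a],\qquad f_\pm(w)=\tfrac12(w\mp a)^2,\qquad g_t=w_{t-1}-\xi_t,
$$
where the $\xi_t$ are independent Gaussians with mean $\pm a$ and variance $\sigma^2=1-4a^2$. Conditions (b) and (c) hold wherever the queries are made in $K$.

The output $\hat w$ of any algorithm is a function of $\xi_1,\dots,\xi_T$ and of its own randomness. Writing $\bar\Phi$ for the standard normal tail, the Neyman--Pearson lemma gives
$$
\PP_+(\hat w\leqslant0)+\PP_-(\hat w>0)\geqslant2\bar\Phi(a\sqrt T/\sigma).
$$
On each of these events, the error for the corresponding function is at least $a^2/2$.

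For $L\geqslant4$, let $\Lambda=L-\frac12\log L-2\in[1,L]$ and $a^2=2\Lambda/(T+8\Lambda)$. Then $a\sqrt T/\sigma=\sqrt{2\Lambda}$. Since $\bar\Phi(z)\geqslant e^{-z^2/2}/(2z\sqrt{2\pi})$ for $z\geqslant1$, we have $\bar\Phi(\sqrt{2\Lambda})\geqslant e^2\delta/(4\sqrt\pi)>\delta$. This yields the next theorem, which together with Theorem~\ref{th:main} establishes~\eqref{eq:minimax}.

\begin{theorem}\label{th:lower}
Let $T\geqslant1$ and $L=\log(1/\delta)\geqslant4$. Consider any algorithm, possibly randomized, that knows $K,\mu,B,T,\delta$ and returns $\hat w\in K$ after $T$ stochastic subgradient queries. There is a one-dimensional quadratic problem with Gaussian noise, satisfying (b) and (c), on which with probability greater than $\delta$,
$$
f(\hat w)-f(w^\ast)\geqslant\frac{B^2}\mu\cdot\frac{L-\frac12\log L-2}{T+8L}.
$$
\end{theorem}

The same pair of functions explains the conditioning in (c). Let $\delta\leqslant1/7$ and $a^2=1/(7\delta T+4)$. Toss one coin at the start. With probability $7\delta$ all the $\xi_t$ have variance $\sigma^2/(7\delta)$, and otherwise they have variance zero. Then $\E\|g_t\|^2\leqslant1$ still holds. However, on one of the two functions, any algorithm has error at least $1/(14\delta T+8)$ with probability at least $7\delta\,\bar\Phi(1)>\delta$. An unconditional second moment bound therefore cannot give a logarithmic dependence on $1/\delta$.

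\section{Discussion}

\begin{itemize}
\item[--] For bounded noise, high-probability bounds were obtained by Hazan and Kale~\cite{hk} and by Rakhlin, Shamir and Sridharan~\cite{rss}, from whom we take suffix averaging. Harvey, Liaw and Randhawa~\cite{hlr} proved the optimal order $O(\log(1/\delta)/T)$ for the average of~\cite{lsb}. Jain, Nagaraj and Netrapalli~\cite{jnn} obtained the rate $1/T$ for the last iterate with a known horizon. These works do not determine the leading constant. To our knowledge, an upper bound with constant $1$ is new even when $\|g_t\|\leqslant B$ almost surely.

\item[--] For heavy-tailed noise, the closest results use truncation or clipping: see Nazin et al.~\cite{nazin} for smooth composite problems, and Gorbunov et al.~\cite{gorbunov} and Liu and Zhou~\cite{lz} for non-smooth ones. They give the rate $1/T$ up to constants and logarithmic factors. Their proofs bound the bias and the fluctuations of the truncated estimates separately, whereas~\eqref{eq:scalar} treats both together. Van Parys~\cite{vp} studies optimal failure exponents in a different setting, with light-tailed noise and no strong convexity.

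\item[--] Zhu, Zhang and Xia~\cite{zzx} lowered the constant $2$ of~\cite{lsb} to $\pi^2/8+o(1)$ for exact bounded subgradients, using sine weights. They also showed that no average of the iterates does better with steps $a/(\mu t)$. The constant $\pi^2/8$ is theirs. Theorem~\ref{th:mean} adds that it can be approached together with exponential tails under (c). Theorems~\ref{th:main} and~\ref{th:mean} use different parameters, and we do not claim that one run attains both constants.

\item[--] Catoni~\cite{catoni} showed that a real mean can be estimated with the Gaussian leading constant under a variance bound. Equation~\eqref{eq:minimax} is the counterpart for strongly convex optimization: to first order, non-smoothness, constraints, dimension and heavy tails add nothing to the cost of estimating one Gaussian mean. For mean estimation, guarantees valid at many confidence levels are studied in~\cite{dllo}, and an unknown variance is handled in~\cite{lv}.

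\item[--] Our proofs borrow the linear weights of~\cite{lsb}, the moving comparison point of~\cite{zg} (used with noise in~\cite{lz2}), and an elementary inequality of Delyon~\cite{delyon}. Shrinking observations to create an exponential moment is an idea from~\cite{catoni}, and the form of $\omega_t$ is that of empirical likelihood weights~\cite{owen}. The new ingredients are the reserve $H_t$, its place in the quadratic potential, and inequalities~\eqref{eq:scalar} and~\eqref{eq:norm}, which make the cost of shrinking telescope.

\item[--] For fixed $\delta$ and large $T$, our upper and lower bounds have second-order terms $2\log L$ and $-\frac12\log L$, and we do not know the correct coefficient. Our methods also need $B$. For a fixed confidence level, can the constant $1$ be reached without it, as in~\cite{lv}?
\end{itemize}

\appendix
\section{Proof of the scalar inequality}\label{app}

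We prove~\eqref{eq:scalar}, starting from Delyon's inequality~\cite{delyon}:
$$
e^{x-x^2/6}\leqslant1+x+x^2/3\qquad\mbox{for all }x\in\mathbb R.
$$
To check it, note that the right side is positive. The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$, and its derivative $x^3/(9+9x+3x^2)$ has the sign of $x$.

Let $k=1/\kappa$ and $\tau=\omega^{1-k}=(1+y)^{k-1}\in(0,1]$. By convexity of the exponential and the identity $1-\omega=\omega y$, the left side of~\eqref{eq:scalar} is at most
$$
\tau\big(e^{x-x^2/6}+ye^b\big)\leqslant\tau\Big(1+x+\frac{x^2}3+ye^b\Big)\leqslant(1+y)^k+\tau x+\frac{x^2}3+y(e^b-1).
$$
For $\kappa=1$, this is the right side of~\eqref{eq:scalar}. For $\kappa>1$, we use
$$
\tau x\leqslant x+\frac{\kappa-1}2x^2+\frac{(1-\tau)^2}{2(\kappa-1)}.
$$
Since $\frac13+\frac{\kappa-1}2=\frac\kappa2-\frac16$, it remains to show that
$$
\frac{(1-\tau)^2}{2(\kappa-1)}\leqslant1+ky-(1+y)^k.
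$$
Both sides vanish at $y=0$. Their derivatives in $y$ are $k(1-\tau)(1+y)^{k-2}$ and $k(1-\tau)$ respectively, and the first is at most the second. This proves~\eqref{eq:scalar}.

\end{document}
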